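# High-precision SimRank in nearly linear time on graphs without large shallow clique minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which graphs SimRank keeps nearly linear complexity when many correct digits are required. Fix the decay factor and a subgraph-closed class, and consider directed graphs, with loops allowed, whose underlying graphs lie in the class. Let $\omega_r$ be the largest order of a depth-$r$ clique minor in the class. If $\omega_r$ grows polynomially, we compute the SimRank diagonal correction and a factorization of the whole SimRank matrix, with entrywise error $\varepsilon$, in deterministic time $n\,\mathrm{polylog}(n/\varepsilon)$. Each row of the factors has $\mathrm{polylog}(n/\varepsilon)$ nonzeros. If $\omega_r$ grows subexponentially, the same holds with $O((n/\varepsilon)^\delta)$ in place of the polylogarithm, for every $\delta>0$. Each growth condition is necessary for the scores to be recoverable from vertex labels of the corresponding size. Under a non-uniform hypothesis on triangle detection, each is also necessary for the running time.

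**Keywords:** SimRank, Lyapunov equation, diagonal correction, sparse factorization, shallow minors

## 1 Introduction

The subject of this paper is the cost of accuracy in computing SimRank [2]. Oseledets, Ovchinnikov and Katrutsa [1] propose a deterministic method of linear complexity. They solve a linear system for the diagonal term of a Lyapunov equation, and then approximate the SimRank matrix by a sparse matrix. Their cost estimate is the degree raised to the number of series terms, which is a power of $1/\varepsilon$. Later indexing methods, such as [4], also pay a power of $1/\varepsilon$.

Only $O(\log(1/\varepsilon))$ terms are needed, however, and the experiments of [1] report high accuracy on mesh-like graphs. This suggests a question: *on which graphs can the diagonal, and a sparse representation of all the scores, be found in nearly linear time without a power of $1/\varepsilon$?*

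The answer depends on shallow clique minors and not on degrees. The cost per vertex is polylogarithmic on every subgraph-closed class with strongly sublinear separators, including planar graphs of unbounded degree. For directed graphs of underlying degree three, vertex labels of polynomial size are already unavoidable.

The representation has to be a product of sparse matrices, since any two leaves of an undirected star have score equal to the decay factor. We obtain it from a *signed cover*, an inclusion–exclusion formula that counts every short walk once and uses every vertex few times.

## 2 Problem Statement

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and $m$ arcs, with loops allowed. Let $I(v)$ be the set of in-neighbours of $v$. Put $P_{vu}=1/|I(v)|$ for $u\in I(v)$, and $P_{vu}=0$ otherwise. The corresponding random walk *steps* to a uniform in-neighbour, and dies if there is none.

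Fix $c\in(0,1)$. The SimRank matrix $S=(s(a,b))$ and its diagonal correction $D=\operatorname{diag}(d)$ satisfy
$$S=cPSP^\top+D,\qquad d_a=1-c\,(PSP^\top)_{aa}.\tag{1}$$
Equivalently, $s(a,b)=\mathbb E\,c^\tau$, where $\tau\le\infty$ is the first meeting time of independent walks from $a$ and $b$ [2]. The linear system of [1, 3] is
$$Fd=\mathbf 1,\qquad F=\sum_{k\ge0}c^kQ_k,\qquad (Q_k)_{ab}=\big((P^k)_{ab}\big)^2.\tag{2}$$

Let $\bar G$ be the simple undirected graph underlying $G$. A *depth-$r$ clique minor of order $h$* consists of $h$ disjoint, pairwise adjacent vertex sets, called branch sets, each inducing a connected subgraph of radius at most $r$. Let $\omega_r(\bar G)$ be the largest such $h$, and let $\omega_r(\mathcal C)$ be its supremum over a class $\mathcal C$. We say that $G$ is *over* $\mathcal C$ if $\bar G\in\mathcal C$.

Call $\mathcal C$ *polynomial* if $\omega_r(\mathcal C)\le(r+2)^g$ for some $g$ and all $r$. Call it *subexponential* if $\omega_r(\mathcal C)=2^{o(r)}$. A subgraph-closed class is polynomial exactly when it has balanced separators of size $O(n^{1-\beta})$ for some $\beta>0$ [9, 10]. Examples are planar graphs, graphs excluding a fixed minor, and subgraphs of grids of fixed dimension.

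Throughout, $0<\varepsilon\le1/2$. Time is counted on a real RAM, with unit-cost arithmetic and comparisons. Constants may depend on $c$, $\mathcal C$ and $\delta$. A *labeling scheme* assigns bit strings to the vertices so that a fixed decoder, given $n$, $\varepsilon$ and the labels of $a$ and $b$, returns $s(a,b)$ within $\varepsilon$.

The lower bound on time uses the following non-uniform strengthening of the triangle conjecture [16].

**Hypothesis (T).** There is $\beta>0$ such that no algorithm does the following for infinitely many $t$: given random access to a polynomial-size table of bits depending only on $t$, it decides in time $O(t^{1+\beta})$ whether a graph with at most $t$ edges contains a triangle.

**Theorem 1.** *Let $\mathcal C$ be closed under subgraphs. Consider the following statements, where (b)–(d) refer to all $G$ over $\mathcal C$ and all $\varepsilon$.*

- *(a) $\mathcal C$ is polynomial.*
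- *(b) There are matrices $\Phi,\Psi$ with entries in $[-1,1]$ and $\mathrm{polylog}(n/\varepsilon)$ nonzeros per row such that $|S-\Phi\Psi^\top|\le\varepsilon$ entrywise.*
- *(c) There is a labeling scheme with $\mathrm{polylog}(n/\varepsilon)$ bits per label.*
- *(d) The vector $d$ can be computed with entrywise error $\varepsilon$ in deterministic time $n\,\mathrm{polylog}(n/\varepsilon)$.*

*Then (a), (b) and (c) are equivalent. They imply (d), and $\Phi,\Psi$ can be computed within the same time. Under (T), (d) implies (a).*

*All of this remains true if "polynomial" is replaced by "subexponential", and $\mathrm{polylog}(n/\varepsilon)$ by "$O((n/\varepsilon)^\delta)$ for every $\delta>0$".*

## 3 Signed cover method

This section proves the upper bounds. We write $[\cdot]$ for the indicator of a condition.

A *signed $L$-cover* is a list of triples $(\sigma_j,x_j,U_j)$, with $\sigma_j=\pm1$ and $x_j\in U_j\subseteq V$, such that
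$$\sum_j\sigma_j\,[x_j\in Y\subseteq U_j]=1\tag{3}$$
for every nonempty set $Y$ of at most $L+1$ vertices that is connected in $\bar G$. Its *load* is the largest number of sets $U_j$ containing one vertex.

The method has two components:

1. a fast construction of a cover with small load;
2. an exact product by the matrices $Q_k$, with cost proportional to the load.

### 3.1 Construction of the cover

Take integers $L\ge1$ and $h,q\ge2$, and a number $p>0$. Put
$$R=L\lceil\log_{1+p}2n\rceil,\qquad \theta=\frac1{4h^6q^4(R+1)},\qquad z_\ell=1+(1+6p)^{-\ell}.$$

The algorithm works with *clusters* $(\sigma,C)$, each of which has a level, and with vertex weights $w(v)$, initially $1$. Creating a cluster of level $\ell$ multiplies the weight of each of its vertices by $z_\ell$. Deleting a vertex from that cluster's working set $H$ divides its weight by $z_\ell$.

**Algorithm 1 (signed cover).** Create the cluster $(+1,V)$ of level $0$. Process clusters in order of level. For a cluster $(\sigma,C)$ of level $\ell$, set $H=C$ and repeat the following until $H$ is empty.

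1. Choose $v\in H$, and let $B_i$ be the ball of radius $iL$ about $v$ in $\bar G[H]$. Find the least $i\ge0$ with $w(B_{i+1})\le(1+p)\,w(B_i)$.
2. *Light step*, if $|B_{i+1}|\le|C|/q$. Create the clusters $(\sigma,B_{i+1})$ and $(-\sigma,B_{i+1}\setminus B_i)$ of level $\ell+1$. Delete $B_i$ from $H$.
3. *Heavy step*, otherwise. Let $T$ be a breadth-first tree of $B_{i+1}$ rooted at $v$. Let $Z$ be the set of vertices with at least $\theta|C|$ descendants in $T$, each vertex counting as its own descendant. For each $x\in Z$ in turn, output $(\sigma,x,H)$ and delete $x$ from $H$.

Every step deletes $v$; for a heavy step this follows from $\theta\le1/q$. A cluster of level $\ell$ has at most $n/q^\ell$ vertices. Hence the algorithm terminates, and nonempty clusters have level at most $\nu=\lfloor\log_qn\rfloor$.

**Lemma 1.** *The output is a signed $L$-cover.*

*Proof.* Fix $Y$ as in (3). We show, by downward induction on the level, that a cluster $(\sigma,C)$ and the clusters descended from it contribute $\sigma[Y\subseteq C]$ to the sum.

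Deleting $x$ in a heavy step decreases $[Y\subseteq H]$ by $[x\in Y\subseteq H]$. Multiplied by $\sigma$, this is the contribution of the triple that is output.

If $Y\subseteq H$ meets $B_i$, then $Y\subseteq B_{i+1}$, because $\bar G[Y]$ has diameter at most $L$. So a light step decreases $[Y\subseteq H]$ by
$$[Y\subseteq B_{i+1}]-[Y\subseteq B_{i+1}\setminus B_i].$$
Multiplied by $\sigma$, this is by induction the contribution of the two new clusters.

The decreases sum to $[Y\subseteq C]$. Taking the cluster $(+1,V)$ gives (3). ∎

### 3.2 Estimation of the load

**Lemma 2.** *Every ball $B_{i+1}$ selected by the algorithm has radius at most $R$. Every vertex lies in at most $(1+6p)^\ell\log_2 2n$ clusters of level $\ell$.*

*Proof.* Weights are always at least $1$, and $w(V)=2n$ after the first cluster is created. We claim that no step increases $w(V)$. This is clear for heavy steps.

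For a light step put $\eta=z_{\ell+1}-1\le1$. Then $z_\ell-z_{\ell+1}=6p\eta$ and $z_\ell\le2$. The weights on $B_i$ are multiplied by $z_{\ell+1}/z_\ell$, a loss of at least $3p\eta\,w(B_i)$. The weights on $B_{i+1}\setminus B_i$ total at most $p\,w(B_i)$ and are multiplied by $(1+\eta)^2\le1+3\eta$. They gain at most $3p\eta\,w(B_i)$, which proves the claim.

Let $J=R/L$. If the test in step 1 failed for $i=0,\dots,J-1$, we would have $w(B_J)>(1+p)^J\ge2n$. So $i+1\le J$.

When level $\ell$ is about to be processed, a vertex lying in $N$ clusters of that level has weight $z_\ell^N\le2n$. The second assertion follows from $\log_2(1+x)\ge x$ on $[0,1]$. ∎

The next lemma is the only place where the upper bound uses minors.

**Lemma 3.** *If one cluster makes $2hq$ heavy steps, then $\omega_R(\bar G)\ge h$.*

*Proof.* Let the cluster $C$ have $N$ vertices. Each of the $2hq$ trees has more than $N/q$ vertices and depth at most $R$. Put $\alpha=1/(2hq^2)$, and call two trees a *bad pair* if they share fewer than $\alpha N$ vertices.

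A uniform vertex of $C$ lies on average in more than $2h$ trees, and in both members of at most $\alpha(2hq)^2/2=h$ bad pairs. Choose a vertex for which the first count exceeds the second by at least $h$. From the trees containing it, discard one member of each bad pair. This leaves trees $T_1,\dots,T_h$ with no bad pair. Number them in order of construction.

For each pair $i\ne j$, independently choose a uniform vertex $y_{ij}=y_{ji}$ of $T_i\cap T_j$. Let $\pi_{ij}$ be the path in $T_i$ from the root to $y_{ij}$. Let $N\mu_i(v)$ be the number of descendants of $v$ in $T_i$, with $\mu_i=0$ outside $T_i$. Then
$$\Pr(v\in\pi_{ij})\le\mu_i(v)/\alpha,\qquad \sum_v\mu_i(v)\le R+1.$$

Let $i<k$. The set $Z$ of $T_i$ was deleted before $T_k$ was built, so $\mu_i<\theta$ on $T_k$. If $\{i,j\}\ne\{k,l\}$, the paths $\pi_{ij}$ and $\pi_{kl}$ are independent, and therefore
$$\Pr(\pi_{ij}\cap\pi_{kl}\ne\varnothing)\le\alpha^{-2}\sum_v\mu_i(v)\mu_k(v)\le\alpha^{-2}\theta(R+1)=h^{-4}.$$
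There are fewer than $h^4$ such pairs of paths. Fix a choice for which each of these pairs is disjoint.

For $i<j$, shorten $\pi_{ij}$ to its longest initial segment avoiding $\pi_{ji}$. This segment is nonempty, since the root of $T_i$ is not in $T_j$. Its last vertex is adjacent to $\pi_{ji}$. The sets $\bigcup_{j\ne i}\pi_{ij}$, for $i=1,\dots,h$, are now disjoint and pairwise adjacent. Each is a subtree of $T_i$ containing the root, so it has radius at most $R$. ∎

**Theorem 2.** *For every graph and all $L,q,p$ as above, a signed $L$-cover of load at most*
$$\Lambda=8\,\big(2\omega_R(\bar G)\big)^7q^5(R+1)^2\,(\nu+1)(1+6p)^\nu\log_2 2n\tag{4}$$
*can be computed deterministically in time $O(\Lambda(n+m))$, without knowing $\omega_R(\bar G)$.*

*Proof.* Run Algorithm 1 with $h=2,4,8,\dots$, and abandon a run as soon as one cluster has made $2hq$ heavy steps. By Lemma 3, some run with $h\le2\omega_R(\bar G)$ finishes.

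A set $Z$ has at most $1/\theta$ vertices at each depth. In any run, a cluster therefore outputs at most
$$2hq(R+1)/\theta=8h^7q^5(R+1)^2$$
triples, all with sets inside that cluster. Summing Lemma 2 over the levels gives (4).

Put $\operatorname{vol}(U)=\sum_{v\in U}(1+\deg_{\bar G}v)$. A light step costs $O(\operatorname{vol}(B_{i+1}))$, which we charge to the new cluster on $B_{i+1}$. A heavy step costs $O(|Z|\operatorname{vol}(C))$. The same summation bounds the time of a run, and these bounds grow geometrically with $h$. ∎

### 3.3 Fast exact matrix-by-vector product

**Theorem 3.** *Let a signed $L$-cover of load at most $\Lambda$ be given. Let $M_1,\dots,M_k$, with $1\le k\le L$, be matrices supported on the diagonal and the edges of $\bar G$. In time $O(k^2\Lambda(n+m))$ one can compute the diagonal of $M_1\cdots M_k$, and a factorization $M_1\cdots M_k=\Phi\Psi^\top$ with at most $(k+1)\Lambda$ nonzeros per row of $\Phi$ and $\Psi$.*

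*Proof.* Let $\Pi_j$ and $\Pi_j'$ be the coordinate projections onto $U_j$ and $U_j\setminus\{x_j\}$. For $0\le t\le k$ define
$$u_{jt}=(\Pi'_jM_1)\cdots(\Pi'_jM_t)\,e_{x_j},\qquad v_{jt}^\top=e_{x_j}^\top(M_{t+1}\Pi_j)\cdots(M_k\Pi_j).$$

An entry of $M_1\cdots M_k$ is a sum over walks of length $k$ in $\bar G$, with pauses allowed. Multiply each term by (3), taking for $Y$ the vertex set of the walk. Then classify the walks that stay in $U_j$ and visit $x_j$ by the time $t$ of their first visit. This gives
$$M_1\cdots M_k=\sum_j\sum_{t=0}^k\sigma_j\,u_{jt}v_{jt}^\top.\tag{5}$$

Both vectors are supported on $U_j$, and each costs $O(k\operatorname{vol}(U_j))$. Finally, $\sum_j\operatorname{vol}(U_j)\le\Lambda(n+2m)$. The diagonal is read off from (5). ∎

The vector $Q_ky$ is the diagonal of $P^k\operatorname{diag}(y)(P^\top)^k$. For $k\ge1$ this matrix is a product of $2k$ admissible factors, once $\operatorname{diag}(y)$ is absorbed into the last $P$. So Theorem 3 evaluates $Q_ky$ exactly whenever $2k\le L$.

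### 3.4 Assembling the method

With exact products, system (2) can be solved one power of $c$ at a time. The recursion below is in the spirit of Yu and McCann [8], and the probabilistic meaning of $d$ is from [4].

**Algorithm 2 (diagonal and factors).**

1. Let $K\ge1$ be least with $c^{K+1}\le(1-c)\varepsilon$. Build a signed $2K$-cover.
2. For $k=1,\dots,K$ compute $f_k=Q_k\mathbf 1-\sum_{t=1}^{k-1}Q_tf_{k-t}$.
3. Put $\hat d=\mathbf 1-\sum_{k=1}^Kc^kf_k$ and $\hat D=\operatorname{diag}(\hat d)$.
4. Factor each term of $\hat S=\sum_{k=0}^Kc^kP^k\hat D(P^\top)^k$, using $\hat D\cdot I$ for $k=0$ and (5) for $k\ge1$. Concatenate the factors.

**Theorem 4.** *Let $\Lambda$ be given by (4) with $L=2K$. Algorithm 2 runs in time $O(K^4\Lambda(n+m))$. It returns $\hat d$ and $\hat S=\Phi\Psi^\top$ with $|\hat d-d|\le\varepsilon$ and $|\hat S-S|\le\varepsilon$ entrywise. The factors have entries in $[-1,1]$ and at most $(K+1)^2\Lambda$ nonzeros per row.*

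*Proof.* Start two independent walks at $a$. Let $f'_k(a)$ be the probability that their first meeting after time $0$ is at time $k$. They are together at time $k$ with probability $(Q_k\mathbf 1)_a$. Splitting this event by the time and place of the previous meeting gives
$$Q_k\mathbf 1=\sum_{t=0}^{k-1}Q_tf'_{k-t}.$$
Since $Q_0=I$, we get $f_k=f_k'$. By (1) and the formula $s=\mathbb E\,c^\tau$, we have $d=\mathbf 1-\sum_{k\ge1}c^kf'_k$. Hence $0\le d\le\hat d\le1$ and $\hat d-d\le c^{K+1}$.

Expanding (1) gives
$$\hat S-S=\sum_{k\le K}c^kP^k(\hat D-D)(P^\top)^k-\sum_{k>K}c^kP^kD(P^\top)^k.$$
The rows of $P$ sum to at most $1$, so both sums have entries in $[0,c^{K+1}/(1-c)]$. This proves the error bounds.

Each entry of a vector $u_{jt}$ or $v_{jt}$ in step 4 is nonnegative and bounded by an entry of some $P^i$ or $P^i\hat D(P^\top)^{i'}$. It is therefore at most $1$. The scalars $\sigma_jc^k$ are absorbed into $\Phi$. Theorem 3 is applied $O(K^2)$ times, and each row has at most $1+\sum_{k=1}^K(2k+1)\Lambda\le(K+1)^2\Lambda$ nonzeros. ∎

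*Proof of the upper bounds in Theorem 1.* We have $K=O(\log(1/\varepsilon))$. By (3), every edge of $\bar G$ joins some $x_j$ to a vertex of $U_j$, so $m=O(\Lambda n)$. To obtain (b) and (d), it remains to bound $\Lambda$.

If $\mathcal C$ is polynomial, take $q=2$ and $p=1/\lceil\log_2 2n\rceil$. Then $(1+6p)^\nu\le e^6$ and $R=O(K\log^2n)$. Thus
$$\Lambda=O\big(\omega_R(\mathcal C)^7R^2\log^2n\big)=\mathrm{polylog}(n/\varepsilon).$$

If $\mathcal C$ is subexponential, fix an integer $g>6/\delta$. Take $q=\lceil n^{1/g}\rceil$ and $p=\lceil n^{1/g^2}\rceil$. Then $\nu\le g$, $(1+6p)^\nu\le13^gn^{1/g}$ and $R\le2(g^2+1)K=O(\log(1/\varepsilon))$. Thus
$$\Lambda=O\big(\omega_R(\mathcal C)^7K^2\,n^{6/g}\log n\big)=O\big((n/\varepsilon)^\delta\big).$$
Since $\delta$ is arbitrary, this suffices.

For (b)$\Rightarrow$(c), take factors with error $\varepsilon/2$ and at most $N$ nonzeros per row. Discard the columns that vanish in both factors. Round the nonzero entries to within $\varepsilon/(6N)$, which changes each scalar product by at most $\varepsilon/2$. The two rows of a vertex then form a label of $O(N\log(nN/\varepsilon))$ bits. ∎

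## 4 Lower bounds

We use a large shallow clique minor to simulate an arbitrary directed graph. The graphs are unweighted, so the main task is to make the random walk follow the intended paths with sufficient probability. Graphs in this section are described by their steps: a step from $v$ to $u$ means $u\in I(v)$.

### 4.1 Simulation of arbitrary graphs

A *$(t,\ell)$-switch* in $\mathcal C$ is a graph of $\mathcal C$ with distinct terminals $v_1,\dots,v_t$ and, for all $i\ne j$, a path from $v_i$ to $v_j$, called a *route*. Each route has length at most $\ell$ and no terminal in its interior.

For a loopless directed graph $\Gamma$ on $\{1,\dots,t\}$, let $G_\Gamma$ consist of the terminals and the steps along the routes $ij\in\Gamma$. Add a loop at each terminal with no outgoing route. We require the following for every $\Gamma$:

> If $i$ has an outgoing arc, the walk in $G_\Gamma$ from $v_i$ begins by following one of the routes $ij\in\Gamma$, and each of these routes has probability at least $2^{-\ell}$.

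Since $\mathcal C$ is closed under subgraphs, $G_\Gamma$ is over $\mathcal C$. Below, $\zeta$ is the Riemann zeta function.

**Lemma 4.** *Let $\xi>1$, and let a rooted tree have $M$ leaves and depth at most $\Delta$. It has a subtree with the same root in which the uniform downward walk reaches at least $\frac12(M\zeta(\xi)^{-\Delta})^{1/\xi}$ of the original leaves with probability at least $1/(2M)$ each.*

*Proof.* Work down from the root. Suppose a vertex has $N$ leaves below it, and its children have $N_1\ge N_2\ge\cdots$. Since $\sum_kN_k=N$, some $k$ satisfies $N_k\ge N/(\zeta(\xi)k^\xi)$. Keep the first $k$ children.

If the branching numbers on the way to a surviving leaf are $k_1,k_2,\dots$, then
$$1\ge M\zeta(\xi)^{-\Delta}\Big(\prod_i k_i\Big)^{-\xi}.$$
So this leaf has probability at most $(M\zeta(\xi)^{-\Delta})^{-1/\xi}$. The leaves of probability below $1/(2M)$ have total probability at most $1/2$. The remaining leaves must therefore be as numerous as claimed. ∎

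**Lemma 5.** *If $\mathcal C$ is not polynomial, it has $(t,\ell)$-switches with $t\to\infty$ and $\ell=t^{o(1)}$. If $\mathcal C$ is not subexponential, it has such switches with $\ell=O(\log t)$.*

*Proof.* Take a depth-$r$ clique minor, and in each branch set fix a spanning tree of diameter at most $2r$. Reserve $2t$ branch sets $A_i,O_i$, for $i=1,\dots,t$, and call $M$ further branch sets *links*. Fix an edge between $A_i$ and $O_i$, and let $v_i$ be its end in $O_i$.

Root $O_i$ at $v_i$, attach one edge from $O_i$ to each link, and keep only the paths that end with these edges. This gives a tree $O_i^*$ of depth at most $2r+1$, with one leaf in each link.

Assign distinct links $X_{ij}$ to the ordered pairs $i\ne j$. Route $ij$ descends $O_i^*$ into $X_{ij}$, crosses $X_{ij}$, enters $A_j$, and follows the tree of $A_j$ to the fixed edge ending at $v_j$. Its length is at most $6r+3$.

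In any $G_\Gamma$, a walk that leaves $v_i$ descends to a link $X_{ij}$ with $ij\in\Gamma$. Its further steps to $v_j$ are forced. Removing routes can only increase the probabilities of the remaining ones. It remains to choose the parameters and the links.

*Suppose $\mathcal C$ is not polynomial.* For every integer $g\ge1$ there is $r$ with $\omega_r(\mathcal C)>(r+2)^{2g+2}$. Take $t=(r+2)^g$ and $M=t^2$, and assign the links arbitrarily. No vertex has more than $t$ steps, so every route has probability at least $t^{-(2r+1)}$. Hence $\ell=O(t^{1/g}\log t)$ suffices. Let $g\to\infty$.

*Suppose $\mathcal C$ is not subexponential.* There is $\gamma\in(0,1]$ such that, for infinitely many $r\ge1$, we have $\omega_r(\mathcal C)\ge2M$ with $M=\lceil2^{\gamma r}\rceil$. Fix $\xi>1$ with $\zeta(\xi)^3\le2^{\gamma/2}$, and put
$$t=\big\lfloor\tfrac12\,2^{\gamma r/(4\xi)}\big\rfloor\le M/2.$$
Apply Lemma 4 to each $O_i^*$ with $\Delta=3r$. The resulting subtree has at least $\frac12 2^{\gamma r/(2\xi)}\ge t^2$ leaves of probability at least $1/(2M)$. Choose the distinct links $X_{ij}$ greedily among those containing such leaves. Since $2M\le2^{r+1}$, we may take $\ell=6r+3=O(\log t)$. ∎

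### 4.2 Size of the labels

**Theorem 5.** *Suppose $\mathcal C$ has a $(t,\ell)$-switch. Then every labeling scheme needs labels of at least $t/4-2$ bits for $\varepsilon=\frac13(c/2)^\ell$ and some $n\le t^2\ell$.*

*Proof.* Let $k=\lfloor t/2\rfloor$. Let $\Gamma$ range over all sets of arcs from $\{1,\dots,k\}$ to $\{k+1,\dots,2k\}$. Keep the vertices of unused routes as isolated vertices, so that all the graphs $G_\Gamma$ have the same order $n\le t^2\ell$.

Let $i\le k<j\le2k$. The walk from $v_j$ stays at $v_j$. If $ij\in\Gamma$, then $s(v_i,v_j)\ge(c/2)^\ell=3\varepsilon$. Otherwise $s(v_i,v_j)=0$.

So $2k$ labels determine which of the $2^{k^2}$ graphs was chosen. If every label has at most $\lambda$ bits, then $2k(\lambda+1)\ge k^2$. ∎

For the first family of switches in Lemma 5, $\log(n/\varepsilon)=t^{o(1)}$, which excludes polylogarithmic labels. For the second, $n/\varepsilon\le t^{O(1)}$, which excludes labels of size $O((n/\varepsilon)^\delta)$ for small $\delta$. This proves (c)$\Rightarrow$(a) in both parts of Theorem 1.

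### 4.3 Time for the diagonal

**Theorem 6.** *Suppose the routes of a $(t,\ell)$-switch in $\mathcal C$ are given in a table. Then triangle detection in graphs with at most $t/5$ edges reduces, in time $O(t\ell\log(t\ell))$, to one computation of $d$ over $\mathcal C$ with $n=O(t\ell)$ and $\varepsilon=\frac c6(c/2)^{2\ell}$.*

*Proof.* Ignore the isolated vertices of the input graph. Give $\Gamma$ a node $e$ for each edge, and two nodes $u,u'$ for each vertex. For each edge $e=uv$, add the arcs
$$e\to u,\qquad e\to v,\qquad u\to v',\qquad v\to u'.$$
This uses at most $t$ nodes and $t$ arcs. So $G_\Gamma$ has size $O(t\ell)$, and it is built by reading the routes and sorting their vertices.

Let $y_e$ be the vertex where the two routes out of node $e$ separate. It has exactly two steps, to vertices $a$ and $b$. By (1),
$$d_{y_e}=1-\frac c2-\frac c2\,s(a,b).$$
The walk from $a$ is forced to the terminal of $u$, say. It is then absorbed at the terminal of $w'$ for some neighbour $w$ of $u$. The walk from $b$ does the same through $v$.

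If $u$ and $v$ have a common neighbour $w$, then with probability at least $4^{-\ell}$ both walks are at the terminal of $w'$ at time $2\ell$. In this case $s(a,b)\ge(c/2)^{2\ell}$.

If they have no common neighbour, then $s(a,b)=0$. Indeed, two walks that meet would have positive probability of being absorbed at the same terminal.

The values of $d_{y_e}$ in the two cases differ by at least $3\varepsilon$. Inspecting all the vertices $y_e$ therefore decides whether a triangle exists. ∎

With the first family of switches, time $n\,\mathrm{polylog}(n/\varepsilon)$ for $d$ gives time $t^{1+o(1)}$ for triangles. With the second, time $O(n(n/\varepsilon)^\delta)$ gives $t^{1+O(\delta)+o(1)}$, where the constant in $O(\delta)$ does not depend on $\delta$. The tables have polynomial size, so both conclusions contradict (T). This completes the proof of Theorem 1.

## 5 Comparison with existing methods

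The table lists costs for fixed $c$ and additive error $\varepsilon$, with $\tilde O$ hiding powers of $\log(n/\varepsilon)$. The first four rows hold on all graphs, while the last two need the stated restriction.

| Method | Precomputation | Single-pair query | Memory |
|---|---|---|---|
| Partial sums [7] | $\tilde O(nm)$ | $O(1)$ | $O(n^2)$ |
| Fingerprints [6], randomized | $\tilde O(n/\varepsilon^2)$ | $\tilde O(1/\varepsilon^2)$ | $\tilde O(n/\varepsilon^2)$ |
| Linearization [3], with $d$ sampled as in [4] | $\tilde O(n/\varepsilon^2)$ | $\tilde O(m)$ | $O(n+m)$ |
| SLING [4], randomized | $\tilde O(m/\varepsilon+n/\varepsilon^2)$ | $O(1/\varepsilon)$ | $O(n/\varepsilon)$ |
| Here, polynomial classes | $\tilde O(n)$ | $\tilde O(1)$ | $\tilde O(n)$ |
| Here, subexponential classes | $O(n(n/\varepsilon)^\delta)$ | $O((n/\varepsilon)^\delta)$ | $O(n(n/\varepsilon)^\delta)$ |

ExactSim [5] answers one single-source query in time $\tilde O(m+1/\varepsilon^2)$. Already at $\varepsilon=1/n$, this bound and the four earlier precomputation bounds are at least quadratic.

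The closest structural tool is the weak colouring number. A vertex order gives a cover with positive signs, in which $U_x$ consists of the vertices that weakly $L$-reach $x$. Esperet, Harms and Kupavskii [19] use such orders for labels of small distances. On minor-free classes the resulting load is polynomial in $L$ [17]. Once that order is available, it can replace Algorithm 1 and remove the factors of $\log n$. This argument does not extend to all polynomial classes, whose weak colouring numbers can be superpolynomial [18].

Etter [20] obtains linear scaling for selected entries of an inverse on meshes by truncating a triangular factorization. The fill of such factorizations corresponds to strong colouring numbers, whose relation to shallow minors is studied in [11, 21]. These numbers control the triangular factors and not their inverses, so they do not directly give labels for all pairs.

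Several ingredients of Section 3 come from earlier work.

- Ball growing is due to Awerbuch [13], and the weights follow the usual multiplicative-weights pattern.
- Inclusion–exclusion over overlapping pieces is used for counting in planar graphs by Nederlof [15].
- Bousquet et al. [11] show that, without large shallow clique minors, a small set destroys all balls containing most of the vertices. This line of work begins with [10].
- Lemma 3 adapts the random root-path argument of Bonnet et al. [12] and combines it with dependent random choice [14].

The new step is to combine these into a quickly computable cover whose load is polynomial in $\omega_R$ at every vertex. At the price of a factor $n^\delta$, the depth $R$ is only linear in $L$. This lets the upper bound meet the lower bound at subexponential growth.

## 6 Conclusions and future work

For directed graphs over a subgraph-closed class, the growth of shallow clique minors decides whether high-precision SimRank has polylogarithmic or subpolynomial labels. Under (T), it also decides whether the diagonal can be computed at the corresponding cost per vertex. Theorem 3 holds for arbitrary matrix entries, so it applies equally to diagonals of other low-degree matrix polynomials.

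The exponents in (4) are large, and we have not tested the method numerically. Reducing them is the main practical task. The lower bounds use directed graphs with loops, and we leave open whether the same thresholds hold for undirected inputs alone.
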